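# Lower Bounds on the State Dimension of Smooth Online Hyperplane Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove lower bounds on the number of states of a smooth recursive algorithm that identifies $n$ hyperplanes in $\mathbb{R}^D$ from unlabeled points. The hyperplanes have only $n(D-1)$ degrees of freedom, yet Vidal's online clustering algorithm uses $M-1$ states, where $M=\binom{n+D-1}{n}$. We show that this is the price of its convergence guarantee. Consider any continuously differentiable recursion, with continuous output, for which the true hyperplanes correspond to a rest state that is exponentially stable under persistent excitation. With fewer than $M/3$ states, it is attracted to wrong hyperplanes from an open set of initial conditions on some noiseless, persistently exciting sequence. If its linearized steps do not increase some Euclidean norm, the threshold is exactly $M-1$. We prove similar bounds for stochastic approximation schemes whose equilibria depend on the data. We also show that a coercive analytic loss needs at least $(M-1)/3$ parameters to avoid spurious second-order critical points on all exciting weighted data sets, whatever the parametrization.

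## 1 Introduction

Hyperplane clustering is the problem of recovering $n$ hyperplanes through the origin of $\mathbb{R}^D$ from points on their union, when the points carry no labels. In the online version, a recursive identifier updates a state of fixed dimension as the data arrive. Since the hyperplanes may move, the identifier must be able to recover from the state in which earlier data have left it.

Existing methods are of two main kinds. Direct methods update one normal vector per hyperplane. Their guarantees typically require a good initialization or a particular data distribution [2, 3]. Algebraic methods [4] estimate the product of the $n$ linear forms, a polynomial with $M=\binom{n+D-1}{n}$ coefficients. Vidal [1] updates these coefficients by normalized gradient descent on a sphere of dimension $M-1$. For static hyperplanes, his identifier converges exponentially from almost every initial condition on every persistently exciting sequence. A similar choice between few nonlinear and many linear parameters is familiar in system identification [5].

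Unfortunately, $M$ grows very quickly. Ten hyperplanes in $\mathbb{R}^{10}$ have 90 degrees of freedom, whereas $M-1=92377$. One might hope that another loss, a moderate overparametrization or some auxiliary states would give the same guarantee more cheaply. Known obstructions concern particular parametrizations, such as tensor factorizations [6] or the Burer–Monteiro factorization [7]. A binomial count of the same form appears in [8] as the dimension of an exact summary of a given polynomial loss, but an identifier need not summarize any loss. We know of no earlier lower bound for hyperplane clustering that holds for all parametrizations and exceeds $n(D-1)$.

In this paper, we prove such bounds in three models. The table gives the dimension $m$ that is needed to avoid spurious solutions on all exciting data.

| Model | Main assumptions | Bound |
|---|---|---|
| Additive $C^1$ update (Theorem 1) | Correct equilibria exist and are stable at a gain independent of the weights | $m\ge (M-1)/2$ |
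| | In addition, the identifier rests at the truth | $m\ge M-1$ |
| Arbitrary $C^1$ update (Theorem 2) | The truth is an exponentially stable rest state | $m\ge M/3$ |
| | In addition, linearized steps are nonexpansive | $m\ge M-1$ |
| Additive objective (Theorem 3) | Analytic loss with compact sublevel sets | $m\ge (M-1)/3$ |

Vidal's method satisfies all of these assumptions with $m=M-1$. It is therefore exactly optimal in two of the five classes, and optimal within a factor of three in the others. The bounds hold already for static hyperplanes. We also show that if exponential stability is dropped, a single state suffices.

## 2 Recursive identification in the Veronese embedding

In this section, we recall the identifier of [1] and construct the data used in our lower bounds. Throughout, $n,m\ge1$, $D\ge2$, and $\varrho(\cdot)$ denotes the spectral radius.

**Frames and excitation.** Let $\nu(x)\in\mathbb{R}^M$ be the vector of monomials of degree $n$ in $x$. An *arrangement* of $n$ distinct hyperplanes with normals $b_j$ is the zero set of $\prod_j b_j^\top x=c^\top\nu(x)$. We identify it with $c$, viewed as a point of $\mathbb{P}^{M-1}$ or as a unit vector up to sign.

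A *frame* is a finite list of points $x_i$ with positive real weights $w_i$ that sum to one. Its covariance is $A=\sum_i w_i\nu(x_i)\nu(x_i)^\top$. The weights in [1] are equal, and rational weights amount to repeating points.

A sequence of frames lying on $c$ is *persistently exciting* if there are $S\in\mathbb{N}$ and $\rho_1,\rho_2>0$ such that
$$\rho_1\le\sum_{\tau=t}^{t+S}y^\top A(\tau)y\le\rho_2\qquad\text{for all $t$ and all unit vectors } y\perp c. \tag{1}$$
A single frame *excites* $c$ if $c$ spans $\ker A$. Repeating such a frame gives a sequence that satisfies (1).

**The normalized gradient identifier.** With $\mu>0$ and the gain $\gamma=\mu/(1+\mu\operatorname{tr}A)$, the update of [1] is
$$\hat c\;\leftarrow\;\hat c\cos\|v\|+v\,\frac{\sin\|v\|}{\|v\|},\qquad v=-\gamma(I-\hat c\hat c^\top)A\hat c. \tag{2}$$
The following facts are essentially the static case of [1, Theorem 1]. We verify them because they show that our bounds are tight.

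**Proposition 1** *(a) If a frame excites $c$, then the Hessian of $\hat c^\top A\hat c$ on the sphere is positive definite at $\pm c$ and has a negative eigenvalue at every other critical point.*

*(b) Along a periodic persistently exciting sequence, each step of (2) fixes $\pm c$ with a Jacobian of norm at most one, and the Jacobian over a period has norm less than one. No other periodic orbit is attracting.*

*Proof.* (a) The critical points are the unit eigenvectors of $A$. At one with eigenvalue $\lambda$, the Hessian is $2(A-\lambda I)$ on the tangent space. It is positive definite if $\lambda=0$, and negative along $c$ otherwise.

(b) The Jacobian $I-\gamma A$ on $c^\perp$ fixes the vectors of $\ker A$ and shortens all others. Together with (1), this gives the first claim.

Now put $r=\gamma\hat c^\top A\hat c$. Then $\|v\|^2\le r-r^2\le1/4$ and $c^\top v=r\,c^\top\hat c$. Hence a step multiplies $c^\top\hat c$ by
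$$\cos\|v\|+r\,\frac{\sin\|v\|}{\|v\|}\ge1+\frac r3.$$
A periodic orbit outside $c^\perp$ therefore has $r=0$ at every step, and equals $\pm c$ by (1). An orbit inside $c^\perp$ attracts no point outside $c^\perp$. ∎

**The test points.** We use the interpolation lattice of Chung and Yao [9]. Choose $a_1,\dots,a_{n+D-1}\in\mathbb{R}^D$, any $D$ of which are independent. For each set $J$ of $n$ indices, let $c_J$ be the arrangement with normals $a_j$, $j\in J$. Let $\xi_J$ be a unit vector orthogonal to the other $D-1$ vectors.

Then $a_j^\top\xi_J=0$ exactly when $j\notin J$. Numbering the sets $J$ from $1$ to $M$, we obtain
$$c_j^\top\nu(\xi_i)=0\iff i\ne j. \tag{3}$$
In particular, the $\nu(\xi_i)$ form a basis of $\mathbb{R}^M$. Hence *every frame that contains all the test points except $\xi_k$, and no other points, excites $c_k$*. This remains true if the points are multiplied by nonzero scalars.

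## 3 Lower bound for additive identifiers

In this section, we consider data that are rich in space, and identifiers of the standard stochastic approximation form [10],
$$\theta(t+1)=\exp_{\theta(t)}\Big(\gamma\sum_i w_i f(\theta(t),x_i)\Big),\qquad \hat c(t)=g(\theta(t)). \tag{4}$$
The state $\theta$ lies in an $m$-dimensional Riemannian manifold $\Theta$, and includes any auxiliary variables, such as covariances or momenta. The correction $f(\theta,x)$ is a tangent vector. We assume only that $f$, $\partial f/\partial\theta$ and the output map $g:\Theta\to\mathbb{P}^{M-1}$ are continuous.

**Equilibria and traps.** A state $\theta$ is an *equilibrium* of a frame if $\sum_i w_if(\theta,x_i)=0$. The Jacobian of (4) there is $I+\gamma B$, where
$$B=\sum_iw_i\frac{\partial f}{\partial\theta}(\theta,x_i).$$
Suppose that the frame excites $c$. An equilibrium is *correct* if $g(\theta)=c$. It is a *trap* if $g(\theta)\neq c$ and all eigenvalues of $B$ have negative real part. A trap is exponentially stable at every sufficiently small gain.

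We require the identifier to work locally, in the following sense.

- **(A1)** Every exciting frame has a correct equilibrium.
- **(A2)** For every state $\theta$ and list of points, there is a gain $\gamma_0>0$ such that $\varrho(I+\gamma_0B)<1$ for all weights that make the frame exciting and $\theta$ a correct equilibrium.

Since $B$ is bounded as the weights vary, (A2) holds whenever the eigenvalues of $B$ at correct equilibria are real and negative. For a gradient method, it says that correct critical points are nondegenerate minima.

The identifier *rests at the truth* if, for every arrangement $c$, there is a state $\theta_c$ with $g(\theta_c)=c$ and $f(\theta_c,x)=0$ for all $x$ on $c$.

**Theorem 1** *Assume that the identifier (4) satisfies (A1) and (A2).*

*(a) If $m<(M-1)/2$, then some exciting frame has a trap.*

*(b) If the identifier rests at the truth and $m<M-1$, then some exciting frame has a trap.*

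*(c) If the identifier rests at the truth, then some exciting frame has at least $\frac{M}{2m+1}-1$ traps.*

*The frames can be chosen with rational weights.*

*Proof.* Fix $j$, and let $\theta$ be a correct equilibrium of the equally weighted frame $\{\xi_i\}_{i\neq j}$. In case (b), take $\theta=\theta_{c_j}$. Define
$$L=\Big\{w\in\mathbb{R}^M:\ w_j=0,\ \sum_iw_if(\theta,\xi_i)=0\Big\},\qquad P=\{w\in L: w\ge0\}.$$
In general $\dim L\ge M-1-m$, and in case (b) $\dim L=M-1$. Thus $\dim L>m$ in both (a) and (b).

The cone $P$ is pointed and polyhedral. Its interior in $L$ is nonempty and consists of the vectors with $w_i>0$ for all $i\ne j$. Hence $P$ has at least $\dim L$ facets.

In a fixed chart, $B(w)$ is linear in $w$. By (3) and (A2), we have $\varrho(I+\gamma_0B(w))<1$ at every interior point with $\sum_iw_i=1$. Therefore $\det B(w)$ is a nonzero homogeneous polynomial of degree $m$ on $L$. It vanishes identically on at most $m$ hyperplanes of $L$.

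Some facet of $P$ thus contains a vector $w'$ with $\det B(w')\ne0$. We normalize it so that $\sum_iw'_i=1$. Since it lies on a facet, $w'_k=0$ for some $k\ne j$.

By continuity, each eigenvalue $\beta$ of $B(w')$ satisfies $|1+\gamma_0\beta|\le1$. As $\beta\ne0$, it follows that
$$\operatorname{Re}\beta<0,\qquad |1+\gamma\beta|<1\quad\text{for all }0<\gamma<\gamma_0. \tag{5}$$

Now perturb $w'$ to rational weights $w''$ with $w''_k=0$ and all other entries positive, including the $j$th. This frame excites $c_k$. By the implicit function theorem, it has an equilibrium near $\theta$ whose eigenvalues have negative real part. For a small enough perturbation, the output there is close to $c_j$ and so differs from $c_k$. This proves (a) and (b).

For (c), let $B_j(w)$ be the matrix above at $\theta_{c_j}$. Choose a monomial that occurs in $\det B_j(w)$, and let $T_j$ be the set of indices of its variables. Then $1\le|T_j|\le m$ and $j\notin T_j$. The graph that joins each $j$ to the elements of $T_j$ has average degree at most $2m$. By Turán's theorem, it has an independent set $J$ with $|J|\ge M/(2m+1)$.

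For $j\in J$, the polynomial $\det B_j$ stays nonzero when the weights indexed by $J$ are set to zero. Choose the remaining weights positive, with sum one, so that none of these determinants vanishes. Then (5) holds at every $\theta_{c_j}$ with $j\in J$.

Finally, fix $k\in J$ and perturb to nearby rational weights that vanish only at $k$. The resulting frame excites $c_k$ and has a trap near each $\theta_{c_j}$, $j\in J\setminus\{k\}$. ∎

The identifier (2) has the form (4) and rests at the truth. By Proposition 1(a), it satisfies (A1) and (A2) and has no trap. Hence the threshold in (b) is exact.

**Moving hyperplanes.** Fix a gain $\gamma<\gamma_0$. By (5), the update for $w'$ maps a small compact neighborhood $U$ of $\theta$ into its interior. It continues to do so under all sufficiently small changes of the points, weights and gain, even if these vary in time.

Suppose that the identifier has converged to $\theta$ while observing $c_j$, and that the scene then changes to the frame $w''$ on $c_k$. If $w''$ is close enough to $w'$, the state never leaves $U$. This failure survives small noise and small motions of the hyperplanes. It also survives moving the test points slightly so that each lies on only one hyperplane.

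## 4 Lower bound for arbitrary updates

In this section, we consider data that are rich in time: one point arrives at each step, from any of the hyperplanes. We drop the additive form and the small gain, and allow any recursion
$$\theta(t+1)=F(\theta(t),x(t)),\qquad \hat c(t)=g(\theta(t)) \tag{6}$$
on an $m$-dimensional manifold, with $F$, $\partial F/\partial\theta$ and $g$ continuous. Our assumption is the local part of the guarantee for (2).

- **(B)** For every arrangement $c$ there is a state $\theta_c$ with $g(\theta_c)=c$ and $F(\theta_c,x)=\theta_c$ for all $x$ on $c$. Along every periodic persistently exciting sequence on $c$, this state is exponentially stable, i.e. the Jacobian over a period has spectral radius less than one.

We call the identifier *nonexpansive* if, for every $c$, the Jacobians $\frac{\partial F}{\partial\theta}(\theta_c,x)$ with $x$ on $c$ have norm at most one in a common Euclidean norm.

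**Theorem 2** *Assume that the identifier (6) satisfies (B). Suppose that $m<M/3$, or that it is nonexpansive and $m<M-1$. Then, along some periodic persistently exciting sequence, it has an exponentially stable periodic orbit whose output is wrong at every step.*

By Proposition 1(b), the second threshold is exact. To prove the theorem, we show that a few of the points already suffice to make the identifier contract.

**Products of matrices.** The first lemma is due to Omladič and Radjavi [11]; see also [12]. We include a short proof.

**Lemma 1** *Let $\mathcal S$ be a bounded semigroup of complex $d\times d$ matrices that spans $\mathbb{C}^{d\times d}$. If every element has spectral radius one, then every nonzero eigenvalue of every element has modulus one.*

*Proof.* We may replace $\mathcal S$ by its closure. Let $Z\in\mathcal S$ have minimal rank, and let $E\ne0$ be its range. For $W\in\mathcal S$, the map $ZW$ is invertible on $E$, because $ZWZ$ has the same rank as $Z$. These maps form a compact subsemigroup of $GL(E)$, hence a compact group. They therefore preserve a Hermitian norm on $E$.

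For $U\in\mathcal S$ and $s\ge d$, write $U^s=\sum_{\lambda\neq0}\lambda^sP_\lambda(s)$ with matrix polynomials $P_\lambda$. The right hand side defines a matrix $U(s)$ for every $s\in\mathbb{Z}$.

For $V,V'\in\mathcal S$ and $y\in E$, the exponential polynomial $\|ZVU(s)V'y\|^2$ is constant for $s\geq d$, hence for all $s\in\mathbb{Z}$. Since $\mathcal S$ spans all matrices, $U(s)$ is bounded as $s\to-\infty$. But $U(s)$ has the eigenvalue $\lambda^s$ for each nonzero eigenvalue $\lambda$ of $U$. Thus $|\lambda|\ge1$. ∎

We also use a theorem of Blumenthal and First [13]: for $d>1$, every irredundant generating set of the algebra $\mathbb{C}^{d\times d}$ has at most $2d-1$ elements. Call a product of the matrices $A_1,\dots,A_p$ *complete* if every index occurs in it.

**Lemma 2** *Let $A_1,\dots,A_p$ be real $m\times m$ matrices such that every complete product has spectral radius less than one. Then some product with at most $3m-1$ distinct indices has spectral radius less than one. If all $\|A_i\|\le1$ in a Euclidean norm, then $m$ indices suffice.*

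*Proof.* Put the matrices in a common block triangular form over $\mathbb{C}$, with irreducible diagonal blocks. First consider one block, of size $d$, on which no $A_i$ vanishes.

By Burnside's theorem, the products span $\mathbb{C}^{d\times d}$. The complete products span a two-sided ideal. This ideal contains $A_1X_1A_2\cdots X_{p-1}A_p$ for all matrices $X_i$, so it is nonzero and equals $\mathbb{C}^{d\times d}$. For every product $W$ and complete product $Y$, we have $|\operatorname{tr}(WY)|\le d$. Hence the products are bounded on this block.

We claim that some product with at most $3d-1$ indices has spectral radius less than one on the block. Suppose not. By [13], some set $T$ of at most $2d-1$ indices has products that span $\mathbb{C}^{d\times d}$; this is trivial if $d=1$. Lemma 1 applies to the products over any superset of $T$ with at most $3d-1$ elements.

Let $r(T)$ be the least rank of a product over $T$. Add indices to $T$ one at a time, as long as this lowers $r(T)$. The rank stays positive while $|T|\le3d-1$, so at most $d-1$ indices are added. At the end, $|T|\le3d-2$ and $r(T\cup\{i\})=r(T)$ for every $i$.

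Let $U$ be a product over $T$ of rank $r(T)$, with range $E$. Since $UA_iU$ has the same rank, $UA_i$ maps $E$ onto $E$. By Lemma 1, its determinant on $E$ has modulus one. The same is then true of the complete product $UA_1UA_2\cdots UA_p$. This contradicts the hypothesis and proves the claim.

We now combine the blocks, as in [12, Theorem 1]. For each block of the above kind, take a high power of the product just found. For each remaining block, take an $A_i$ that vanishes on it. The product of all these matrices has norm less than one on blocks of the first kind, by boundedness, and vanishes on the others. It uses at most $3m-1$ indices.

Finally, suppose that all $\|A_i\|\le1$. Starting from $V_0=\mathbb{R}^m$, form the subspaces
$$V_{s+1}=\{y\in V_s:\ A_{i_s}y\in V_s,\ \|A_{i_s}y\|=\|y\|\}.$$
If $V_s\ne0$, some choice of $i_s$ lowers the dimension, since otherwise every product would act isometrically on $V_s$. We therefore reach $0$ using a set $T$ of at most $m$ indices.

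The vectors whose norm is preserved by all products over $T$ form a set that is invariant under these products. By induction this set lies in every $V_s$, so it is $\{0\}$.

Choose a product $W$ over $T$ that minimizes the dimension of $N=\{y:\|Wy\|=\|y\|\}$. By minimality, all products over $T$ preserve the norm of $Wy$ for $y\in N$. Hence $N=0$ and $\|W\|<1$. ∎

*Proof of Theorem 2.* Fix $j$ and let $A_i=\frac{\partial F}{\partial\theta}(\theta_{c_j},\xi_i)$ for $i\ne j$. By (3) and (B), these $M-1$ matrices satisfy the hypothesis of Lemma 2. Under either assumption on $m$, we obtain a product $W$ with $\varrho(W)<1$ that omits some index $k\ne j$.

Build one period of data as follows:

1. Present the points corresponding to $W$, and repeat them $s$ times.
2. Present each $\xi_i$ with $i\ne j,k$.
3. Present $\eta\,\xi_j$.

When $\eta=0$, all of these points lie on $c_j$, so every step fixes $\theta_{c_j}$. The Jacobian over the period is $YW^s$, with $Y$ independent of $s$. Fix $s$ so that $\|YW^s\|<1$.

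For small $\eta>0$, the period map then has an exponentially stable fixed point, whose whole orbit tends to $\theta_{c_j}$ as $\eta\to0$. The outputs along this orbit are close to $c_j$. However, the period contains a nonzero multiple of every test point except $\xi_k$, and no other points. The sequence is therefore persistently exciting for $c_k$. ∎

## 5 Lower bound for objective functions

Overparametrized models often have degenerate minima, so the previous theorems need not apply to them. In this section, we remove the stability assumption for methods that minimize an objective
$$\sum_iw_i\,\ell(\theta,x_i) \tag{7}$$
over an $m$-dimensional manifold $\Theta$. A point is *second-order critical* if the gradient vanishes and the Hessian is positive semidefinite. The usual way to prove global convergence is to show that all such points are correct.

**Theorem 3** *Assume that each function $\ell(\cdot,x)$ has compact sublevel sets.*

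*(a) If $\Theta$ and each $\ell(\cdot,x)$ are real analytic, then some $\theta\in\Theta$ is second-order critical for at least $M-3m$ frames that excite pairwise different arrangements.*

*(b) If they are only $C^2$, then the same holds for at least $M-\frac52m(m+3)$ frames. These frames consist of test points whose weights are within a factor of three of each other.*

Any output map, continuous or not, is wrong at $\theta$ for all but one of these frames. Thus an analytic objective without spurious second-order critical points needs $m\ge(M-1)/3$. Proposition 1(a) gives one with $m=M-1$.

**The weights for which a point is critical.** Let $h_i$ and $H_i$ be the gradient and Hessian of $\ell(\cdot,\xi_i)$ at $\theta$, in some chart, and put $H(u)=\sum_iu_iH_i$. The weights for which $\theta$ is second-order critical form the convex cone
$$C=\Big\{u\in\mathbb{R}^M:\ \sum_iu_ih_i=0,\ H(u)\succeq0\Big\}. \tag{8}$$
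Call an index $i$ *free* if $C$ contains a vector with $u_i=0$ and all other entries positive. By (3), it suffices to find a point with many free indices. Call $i$ *tied* if there are $j\ne i$ and $\alpha>0$ such that $u_i=\alpha u_j$ throughout $C$.

**Lemma 3** *Let $h_i\in\mathbb{R}^m$ and symmetric matrices $H_i$ be such that $C$ contains a positive vector. Let $\mathcal I$ be the set of free or tied indices. For every $i$ there are $y_1,\dots,y_m\in\mathbb{R}^m$ and $\alpha_j\ge0$ such that*
$$u_i=\sum_{a=1}^my_a^\top H(u)y_a+\sum_{j\in\mathcal I}\alpha_ju_j\qquad\text{for all }u\in C. \tag{9}$$

*Proof.* Let $L$ be the span of $C$, and choose a positive vector $u^0$ in the interior of $C$ relative to $L$. We first show that if $u\in C$ and $u_j\ge0$ for all $j\in\mathcal I$, then $u\ge0$.

Suppose not. Moving a counterexample slightly towards $u^0$, we find a nonempty open subset of $L$ whose points lie in $C$, are positive on $\mathcal I$, and have a negative entry. The segment from $u^0$ to such a point $u$ first meets the boundary of the positive orthant at a point $u'\in C$. All zero entries of $u'$ are outside $\mathcal I$.

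Two entries $i,i'$ of $u'$ can both vanish only if $u_i/u^0_i=u_{i'}/u^0_{i'}$. Since $i$ is not tied, this equation defines a proper subspace of $L$. For generic $u$, exactly one entry of $u'$ therefore vanishes. Its index is free but outside $\mathcal I$, a contradiction.

For $u\in L$ we have $u^0\pm\epsilon u\in C$ when $\epsilon$ is small. Hence $H(u)$ vanishes on $\ker H(u^0)$. Let $E$ be the range of $H(u^0)$. By the first part of the proof,
$$\min\{u_i:\ u\in L,\ H(u)|_E\succeq0,\ u_j\ge0\text{ for }j\in\mathcal I\}=0.$$
The vector $u^0$ is strictly feasible for this program. Semidefinite duality gives $Y\succeq0$ and $\alpha_j\ge0$ with $u_i=\operatorname{tr}(YH(u))+\sum_{j\in\mathcal I}\alpha_ju_j$ on $L$. Writing $Y=\sum_ay_ay_a^\top$ gives (9). ∎

**Weights with independent orders of magnitude.** To prove (a), we give the $M$ weights rationally independent orders of magnitude. The position of the minimizer can account for at most $2m$ of the weights, and its Hessian for at most $m$ more. The remaining indices must be free.

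The count uses two classical results.

- *Abhyankar's inequality* [14, Theorem 1]. Let $R$ be a Noetherian local domain. Suppose a valuation of its fraction field is nonnegative on $R$ and positive on the maximal ideal. Then its value group has rational rank at most the Krull dimension of $R$.
- *The Tarski–Seidenberg principle* [15]. All real closed fields satisfy the same first-order sentences. A first-order statement with parameters in such a field keeps its truth value in every real closed extension.

*Proof of Theorem 3(a).* Choose real numbers $e_1,\dots,e_M$ that are linearly independent over $\mathbb{Q}$. For $s=1,2,\dots$, let $\theta(s)$ minimize $\sum_is^{-e_i}\ell(\theta,\xi_i)$. Comparison with any fixed point of $\Theta$ shows that $\min_i\ell(\theta(s),\xi_i)$ is bounded above. Hence the $\theta(s)$ lie in a compact set, and they converge along a nonprincipal ultrafilter. We work in an analytic chart centered at the limit.

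Let $\mathbb{R}^*$ be the corresponding ultrapower of $\mathbb{R}$, which is a real closed field. Its natural valuation is defined by
$$\operatorname{val}a\ge\operatorname{val}b\iff|a|\le\kappa|b|\text{ for some real }\kappa.$$
The sequences $\theta(s)$ and $s^{-e_i}$ define an infinitesimal vector $\theta^*$ and positive elements $w_i\in\mathbb{R}^*$. The values $\operatorname{val}w_i$ are linearly independent over $\mathbb{Q}$.

Evaluation at $\theta^*$ maps the ring of convergent power series in $m$ variables onto a subring $R\subset\mathbb{R}^*$. This is a Noetherian local domain of dimension at most $m$. Its elements are finite, and those of its maximal ideal are infinitesimal.

Let $\mathbb{K}$ be the real closed field of elements of $\mathbb{R}^*$ that are algebraic over the fraction field of $R$. Algebraic extensions preserve rational rank. By Abhyankar's inequality, $\Gamma=\operatorname{val}\mathbb{K}^\times$ is therefore a $\mathbb{Q}$-vector space with
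$$\dim_{\mathbb{Q}}\Gamma\le m. \tag{10}$$

The gradients $h_i$ and Hessians $H_i$ at $\theta^*$ have entries in $\mathbb{K}$. Since each $\theta(s)$ is a minimizer, the cone (8) over $\mathbb{R}^*$ contains the positive vector $w$. By Tarski–Seidenberg, the cone over $\mathbb{K}$ also contains a positive vector, and Lemma 3 holds over $\mathbb{K}$. The free indices are the same over both fields. The ties and the identities (9) have coefficients in $\mathbb{K}$, and they hold at $u=w$.

Partition the indices according to the cosets $\operatorname{val}w_i+\Gamma$. Differences within the classes give $\sum(\text{class size}-1)$ independent elements of $\Gamma$. By (10), at most $2m$ indices belong to classes of size two or more. Thus at least $M-2m$ indices are alone in their class, and none of these is tied.

Let $i$ be one of these indices, and suppose that it is not free. Then $i\notin\mathcal I$. At $u=w$, all terms on the right of (9) are nonnegative, so one of them has the same valuation as $w_i$. This cannot be a term $\alpha_jw_j$, because $j$ lies in another class. Hence there is a vector $z_i\in\mathbb{K}^m$ with
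$$\operatorname{val}\big(z_i^\top H(w)z_i\big)=\operatorname{val}w_i.$$

We claim that these vectors $z_i$ are linearly independent over $\mathbb{K}$. Consider the seminorm $|z|_w=(z^\top H(w)z)^{1/2}$ and a nontrivial relation $\sum_i\beta_iz_i=0$. For $\beta_i\ne0$, the positive elements $|\beta_iz_i|_w^2$ have valuations in different cosets of $\Gamma$. One of the $|\beta_iz_i|_w$ thus exceeds the sum of the others, contrary to the triangle inequality.

There are therefore at most $m$ such vectors, and at least $M-3m$ indices are free at $\theta^*$. Being free is a first-order property of the $h_i$ and $H_i$. By Łoś's theorem, the same indices are free at $\theta(s)$ for some $s$. ∎

**Nearly equal weights.** Part (b) rests on the count of first and second derivatives that underlies Kuiper's bound for tight immersions [16].

*Proof of Theorem 3(b).* Let $\theta$ minimize $\sum_i\ell(\theta,\xi_i)$, so that $\mathbf 1\in C$. The linear map $u\mapsto(\sum_iu_ih_i,H(u))$ has rank at most $r=m(m+3)/2$. Let $\Pi$ be the orthogonal projector onto the orthogonal complement of its kernel.

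Since $\operatorname{tr}\Pi\le r$, at least $M-5r$ indices $k$ satisfy $\Pi_{kk}\le1/5$. For each of them, let $\delta_k$ be the $k$th coordinate vector and put
$$u=\mathbf 1-\frac{(I-\Pi)\delta_k}{1-\Pi_{kk}}.$$
Then $u\in C$ and $u_k=0$. Moreover,
$$\sum_{i\ne k}(u_i-1)^2=\frac{\Pi_{kk}-\Pi_{kk}^2}{(1-\Pi_{kk})^2}\le\frac14.$$
Hence all other entries of $u$ lie in $[1/2,3/2]$. ∎

## 6 Examples

**Updating the normals directly.** An identifier whose state consists of the $n$ unit normals has $m=n(D-1)$. This is less than $M-1$ whenever $n\ge2$ and $D\ge3$. If it is additive, rests at the truth and satisfies (A2), then Theorem 1 gives the following numbers of traps, whatever its update rule.

| $n$ | $D$ | $n(D-1)$ | $M-1$ | Traps on one frame |
|---|---|---|---|---|
| 2 | 3 | 4 | 5 | at least 1 |
| 2 | 5 | 8 | 14 | at least 1 |
| 4 | 10 | 36 | 714 | at least 9 |
| 10 | 10 | 90 | 92377 | at least 510 |

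The first row is the setting of the synthetic experiment in [1]. Even there, the one extra state cannot be removed.

**Convergence with a single state.** The stability assumption in Theorem 2 cannot be replaced by convergence alone. The following example uses exhaustive search, in the spirit of Mårtensson's universal controller [17].

The products of $n$ linear forms are a continuous image of $(\mathbb{S}^{D-1})^n$ in $\mathbb{P}^{M-1}$. Hence some continuous periodic curve $g:\mathbb{R}\to\mathbb{P}^{M-1}$ passes through all of them. The set $Z=\{(\theta,x):g(\theta)^\top\nu(x)=0\}$ is closed. A sum of bump functions with small coefficients gives a smooth, nonnegative, 1-Lipschitz function $\varphi$ whose zero set is $Z$. Define
$$\theta(t+1)=\theta(t)+\varphi(\theta(t),x(t)).$$

Let the data be persistently exciting on $c$, and choose $\theta'\ge\theta(1)$ with $g(\theta')=c$. Since $\varphi(\theta',x(t))=0$, no step can pass $\theta'$. Thus $\theta(t)$ increases to a limit $\theta_\infty$, and $\varphi(\theta(t),x(t))\to0$.

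The data are bounded by (1), so $g(\theta_\infty)^\top\nu(x(t))\to0$. The lower bound in (1) now forces $g(\theta_\infty)=c$. This identifier rests at the truth and converges from every initial condition, with $m=1$.

## 7 Conclusions

We have shown that, for smooth identifiers with exponentially stable rest states, the dimension of the Veronese embedding is necessary up to a factor of three to avoid spurious attractors under persistent excitation. It is exactly necessary under the assumptions of Theorem 1(b), and for nonexpansive identifiers. For coercive analytic objectives, a bound of the same order holds without any stability assumption.

These results concern guarantees over all exciting data. In Theorems 1 and 2, the point that exposes the wrong arrangement may have a small weight or a small norm. For nearly equal weights, we prove only the bound of order $\sqrt M$ in Theorem 3(b). We do not treat nonsmooth updates, prescribed initializations or particular data distributions, and we do not know whether the factors two and three can be removed.
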